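# The number of steps of the cross entropy iteration for an increasing function of a multivariate random variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Kang and Kim (2024) estimate the tail probability $l$ of an increasing loss of $d$ dependent variables by an iterative cross entropy scheme. Their convergence theorem asserts that every stage of the scheme reaches its threshold, but it bounds neither the number of steps nor the sample size. We show that the assertion needs a restriction on the quantile parameter $\rho$, and we bound the number of steps under an explicit restriction, which is $\rho<e^{-d}$ in the first stage. In the large sample limit, a stage takes $O(\log(1/l))$ steps for every continuous, strictly increasing loss and every copula with a density. For each nonsingular Gaussian copula we find the exact order of the worst case over such losses. It is $\log(1/l)$ if some correlation is negative. Otherwise it is $(\log\log(1/l))^{g}$, where $g$ is the Grundy domination number of the graph of positive correlations. For positive losses satisfying a power growth condition, we also prove almost sure termination with a fixed sample size that depends on neither the threshold nor the nominal copula.

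**Keywords:** importance sampling, cross entropy method, copula, iteration complexity, Grundy domination number, rare event simulation

## 1. Introduction

An importance sampling distribution for a rare event is often learned from simulated data. The cross entropy method does this through a sequence of levels. Each level is the $(1-\rho)$ quantile of the losses under the current sampling distribution, and the next distribution is fitted to the samples above it (Rubinstein and Kroese, 2004). The method is useful only if the levels arrive at the threshold of interest, and its cost is the number of steps multiplied by the sample size of a step.

It is known that the levels need not arrive. Homem-de-Mello and Rubinstein (2002) observed, in an example with exponential variables, that a fixed $\rho$ must be small enough; see also Rubinstein and Kroese (2004, Chapter 3). They obtained finite termination by changing $\rho$ and the sample size during the run, so that the level is forced to rise by a prescribed amount. For fixed $\rho$, the closest quantitative result known to us is due to Ghazal *et al.* (2025). For an outage probability with i.i.d. Rician channels, they proved that the infinite sample iteration stalls when $\rho$ is large, and that for small $\rho$ its number of steps is at most logarithmic in the reciprocal of the outage threshold.

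Park *et al.* (2024) considered general increasing losses and general copulas. Building on the inverse transform likelihood ratio method of Kroese and Rubinstein (2004), they used beta marginals joined by a Gaussian copula as the sampling family. Their Theorem 5 states that in every stage there is a step by which the threshold is reached with probability tending to one as the sample size grows. It assumes that the loss diverges in each coordinate and that each coordinate is stochastically increasing in the loss.

In this paper, we determine how many steps a stage of that scheme takes. The loss is continuous and strictly increasing, and the copula has a density. All our bounds on the number of steps assume one inequality, Equation (2.4). For the original scheme with a sampling correlation matrix that has no negative entry, it reads $\rho<e^{-d}$. Such a condition is unavoidable, since we show that the cited Theorem 5 fails for every $\rho>e^{-d}$. Any $\rho$ is allowed if the sampling scales are multiplied by a large enough constant.

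We first remove both assumptions of Park *et al.* (2024) and prove that $O(\log(1/l))$ steps suffice in the large sample limit. Our main result, Theorem 10, then gives the exact order of the worst case over losses for every nonsingular Gaussian copula:

| Nominal correlation matrix | Worst-case order |
|---|---|
| all entries positive | $\log\log(1/l)$ |
| no negative entry, Grundy domination number $g$ | $(\log\log(1/l))^g$ |
| identity | $(\log\log(1/l))^d$ |
| some negative entry | $\log(1/l)$ |

We also give two bounds for a finite sample size. One is for positive losses with power growth. The other is for all divergent losses, provided that the scale parameters are truncated below at 1. Neither needs a moment condition on the likelihood ratios. All results concern the arrival at the threshold, and we make no claim about the variance of the final estimator.

Section 2 describes the problem and the scheme. Section 3 contains the upper bounds. In Section 4 we construct the examples which match them and state the main result. Section 5 concludes.

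## 2. Method

### 2.1. Problem statement

Let $X=(X_1,\dots,X_d)$ have continuous marginal cdfs $F_i$ and a copula with a density. We use the coordinates $Y_i=-\log(1-F_i(X_i))$. Each $Y_i$ is exponential with mean 1, and we denote the joint density of $Y$ by $f$. Products and inequalities of vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

A loss $L:(0,\infty)^d\to\mathbb R$ is called *admissible* if it is continuous and strictly increasing in each coordinate. Losses are admissible unless stated otherwise. We write
$$A_s=\{y:L(y)>s\},\qquad l(s)=\Pr\{Y\in A_s\},\qquad \psi(s)=E[Y\mid Y\in A_s].$$
The set $A_s$ is an upper set, i.e. $y\in A_s$ and $y'\ge y$ imply $y'\in A_s$. For the threshold $\gamma$ we assume $l=l(\gamma)>0$, and we put $\Lambda=1+\log(1/l)$. Since $E[Y_i;Y\in A_s]\le x\,l(s)+e^{-x}$ for $x\ge0$, the choice $x=\log(1/l(s))$ gives
$$\psi_i(s)\le 1+\log(1/l(s)).\tag{2.1}$$

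The two further assumptions of Park *et al.* (2024) are the following. We use them only where we say so.

**(D)** $L(y)\to\infty$ as $\max_i y_i\to\infty$.

**(S)** For each $i$, the law of $Y_i$ given $L(Y)=s$ is stochastically nondecreasing in $s$.

They state (S) with a strict inequality between the conditional tail probabilities at every point. Under (D) both probabilities vanish far in the tail, so we use the weak form.

Let $\Phi$ and $\phi$ be the standard normal cdf and pdf, and let $H(z)=-\log(1-\Phi(z))$. We write $z^+$ and $z^-$ for the positive and negative parts of $z$. The Mills ratio bounds $z\le H'(z)\le z+1$ for $z\ge0$, together with $H(0)=\log2$, give
$$\tfrac12(z^+)^2\le H(z)\le (z^+)^2+2,\qquad \frac{H'(z)}{H(z)}\le 2(1+z^-),\qquad z\in\mathbb R.\tag{2.2}$$
For $z<0$, the last inequality follows from $H'\le2\phi$, $H\ge\Phi$ and $\phi(z)/\Phi(z)=H'(-z)$. The nominal copula is Gaussian with correlation matrix $\Sigma=(\sigma_{ij})$ when $Y_i=H(Z_i)$ and $Z\sim N(0,\Sigma)$. All correlation matrices are assumed positive definite.

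### 2.2. The iterative scheme

Let $\mathcal E$ be a random vector with unit exponential marginals and the Gaussian copula with correlation matrix $R$. For a constant $\kappa\ge1$ and $\psi\in(0,\infty)^d$, let $Q_\psi$ be the law of $\kappa\psi\mathcal E$, and let $q_\psi>0$ be its density. With $\kappa=1$, this is the sampling family of Park *et al.* (2024) in our coordinates. A reader interested only in their algorithm may put $\kappa=1$ throughout.

A *stage* has a fixed threshold $\gamma$ and a fixed matrix $R$. Let $0<\rho<1$, $M\ge1/\rho$ and $\hat\psi^{(0)}=\mathbf 1$. At step $t\ge1$, we draw $Y^{(1)},\dots,Y^{(M)}$ independently from $Q_{\hat\psi^{(t-1)}}$. We let $\hat s_t$ be the $(\lfloor\rho M\rfloor+1)$-th largest of their losses, and set
$$\hat\psi^{(t)}=\frac{\sum_{j:L(Y^{(j)})>\hat s_t}W_jY^{(j)}}{\sum_{j:L(Y^{(j)})>\hat s_t}W_j},\qquad W_j=\frac{f(Y^{(j)})}{q_{\hat\psi^{(t-1)}}(Y^{(j)})}.\tag{2.3}$$
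If the denominator vanishes, we use equal weights. The stage ends at step $\hat\tau=\inf\{t:\hat s_t\ge\gamma\}$. In the proofs we let the recursion continue after $\hat\tau$.

The samples of step $\hat\tau$ give two outputs. The vector $\hat\psi(\gamma)$ is given by Equation (2.3) with $\gamma$ in place of $\hat s_t$. The matrix $\hat R(\gamma)$ is the second moment matrix of the vectors $(H^{-1}(Y_i^{(j)}/\hat\psi_i(\gamma)))_{i\le d}$, computed with the same samples and weights and normalized to have unit diagonal. If it is singular, we keep $R$. The whole algorithm consists of stages with thresholds $\gamma_1<\dots<\gamma_K$. The first stage uses $R=I_d$, and each later stage uses the matrix produced by its predecessor.

We define $\mu=1$ if $R$ has no negative entry. Otherwise $\mu$ is the smallest eigenvalue of $R$. Our condition on the parameters is
$$\lambda:=\frac{\kappa\mu\log(1/\rho)}{d}>1.\tag{2.4}$$

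### 2.3. The large sample limit

A level set of $L$ meets each line parallel to a coordinate axis at most once, so it is Lebesgue null. As $L$ is continuous and $q_\psi>0$, the cdf of $L$ under $Q_\psi$ is continuous, and it is strictly increasing on the range of $L$. Starting from $\psi^{(0)}=\mathbf 1$, we can therefore define $s_t$ and $\psi^{(t)}$ by
$$Q_{\psi^{(t-1)}}(A_{s_t})=\rho,\qquad \psi^{(t)}=\psi(s_t).\tag{2.5}$$
The recursion stops at $\tau=\inf\{t:s_t>\gamma\}$, before $\psi^{(\tau)}$ is computed. The next theorem transfers bounds on this recursion to the algorithm.

**Theorem 1.** *Let $M\to\infty$, and suppose that the matrix supplied to the stage converges to $R$ in probability.*

*(i) If $s_1,\dots,s_t<\gamma$, then $\Pr\{\hat\tau>t\}\to1$.*

*(ii) If $\tau<\infty$, then $\Pr\{\hat\tau\le\tau\}\to1$. Moreover, $\hat\psi(\gamma)\to\psi(\gamma)$ and $\hat R(\gamma)\to R(\gamma)$ in probability, where $R(\gamma)$ is a positive definite matrix that does not depend on $\rho$, $\kappa$ or $R$.*

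**Proof:** Take a deterministic sequence of sampling parameters converging to some $(\psi,R)$. The densities $q_M$ converge to the limiting density $q$ pointwise, and hence in $L^1$. The sample quantile therefore converges in probability to the unique $(1-\rho)$ quantile under $q$.

Let $h\ge0$ satisfy $E[h(Y)]<\infty$. The variables $W_jh(Y^{(j)})$ have mean $E[h(Y)]$, and
$$\limsup_{M\to\infty}\int hf\,I(hf>xq_M)\,dy\le\int hf\,I(hf\ge xq)\,dy\longrightarrow0\quad(x\to\infty).$$
Truncation at $x$ and Chebyshev's inequality give $M^{-1}\sum_jW_jh(Y^{(j)})\to E[h(Y)]$ in probability. By conditioning on the past, both conclusions also hold for random parameters that converge in probability.

We apply this to $h=I(L>s)$ and $h=y_iI(L>s)$. These functions are monotone in $s$, and their expectations are continuous in $s$. Bracketing $\hat s_t$ between $s_t\pm\epsilon$, we obtain by induction that $\hat s_t\to s_t$ for finite $t\le\tau$ and $\hat\psi^{(t)}\to\psi^{(t)}$ for $t<\tau$. This proves both claims about $\hat\tau$. Taking $s=\gamma$ at each of the steps $1,\dots,\tau$ gives $\hat\psi(\gamma)\to\psi(\gamma)$.

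For the matrix, split each factor $H^{-1}(y_i/\psi_i)$ into its positive and negative parts. Each part is continuous and monotone in $\psi_i$. It is square integrable under $f$, because Equation (2.2) gives $H^{-1}(x)^2\le2x+2|\log(1-e^{-x})|$. Bracketing $\hat\psi_i(\gamma)$ shows that the weighted second moments converge to those of $(H^{-1}(Y_i/\psi_i(\gamma)))_{i\le d}$ given $Y\in A_\gamma$. This vector has a density, so its second moment matrix is positive definite. □

## 3. Convergence of the iterative scheme

### 3.1. General copulas

We use two inequalities for $Z\sim N(0,R)$. If $R$ has no negative entry, then $\Pr\{Z\ge z\}\ge\prod_i\Pr\{Z_i\ge z_i\}$ (Slepian, 1962). If $p>0$ and $R-pI_d$ is positive semidefinite, then
$$E\prod_i h_i(Z_i)\ge\prod_i\big(E[h_i(Z_i)^p]\big)^{1/p}$$
for nonnegative measurable functions $h_i$ (Chen *et al.*, 2015, Theorem 1(ii)). Taking the $h_i$ to be indicators, we have in either case
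$$\Pr\{\mathcal E\ge x\}\ge\exp\Big(-\frac1\mu\sum_ix_i\Big),\qquad x\ge0.\tag{3.1}$$

**Theorem 2.** *Let $A$ be a Borel upper set. Suppose that some probability measure concentrated on $A$ has mean at most $m\in(0,\infty)^d$. Then, for every $\psi$,*
$$Q_\psi(A)\ge\exp\Big(-\frac1{\kappa\mu}\sum_i\frac{m_i}{\psi_i}\Big).$$

**Proof:** By averaging, there is a point $y\in A$ with $\sum_iy_i/\psi_i\le\sum_im_i/\psi_i$. The set $A$ contains every $y'\ge y$. Apply Equation (3.1) with $x_i=y_i/(\kappa\psi_i)$. □

The levels may rise by arbitrarily small amounts, so we follow the parameters instead. Theorem 2 will show that the recursion never returns near any earlier parameter. We call $(\lfloor\log_\lambda\psi_i\rfloor)_{i\le d}$ the *cell* of $\psi$. Recall that $Y$ is *associated* if any two square integrable nondecreasing functions of $Y$ have nonnegative covariance.

**Theorem 3.** *Suppose that $\lambda>1$. Then the vectors $\psi^{(t)}$, $0\le t<\tau$, have distinct cells, and the following bounds hold.*

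*(i) For every copula with a density, $\displaystyle\tau\le1+\frac{\log(1/l)}{\log\lambda}$.*

*(ii) If $Y$ is associated, then $\displaystyle\tau\le\Big(1+\frac{\log\Lambda}{\log\lambda}\Big)^d$.*

*(iii) If (S) holds, then $\displaystyle\tau\le1+\frac{d\log\Lambda}{\log(1+d(\lambda-1))}$.*

**Proof:** Let $n<\tau$ be finite. For $1\le t\le n$, Theorem 2 with $m=\psi=\psi^{(t)}$ gives
$$Q_{\psi^{(t)}}(A_{s_t})\ge e^{-d/(\kappa\mu)}>\rho.$$
Thus $s_{t+1}>s_t$.

Let $0\le t<t'\le n$. Since $s_{t'}\ge s_{t+1}$, the vector $\psi^{(t')}$ is the mean of a probability measure on $A_{s_{t+1}}$. This set has $Q_{\psi^{(t)}}$-probability $\rho$, so Theorem 2 gives
$$\sum_{i=1}^d\frac{\psi_i^{(t')}}{\psi_i^{(t)}}\ge\lambda d,\qquad 0\le t<t'\le n.\tag{3.2}$$
For two vectors in one cell, every ratio is less than $\lambda$. Hence the cells are distinct.

(i) Put $l_0=1$ and $l_t=l(s_t)$. The events are nested and $Y_i>0$, so $l_{t+1}\psi_i^{(t+1)}\le l_t\psi_i^{(t)}$ for $t<n$. Equation (3.2) then gives $l_{t+1}\le l_t/\lambda$. Thus $l\le l_n\le\lambda^{-n}$.

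(ii) Association gives $\psi(s)\ge\mathbf 1$. By Equation (2.1), the $n+1$ vectors lie in $[1,\Lambda]^d$. This cube meets at most $(1+\log_\lambda\Lambda)^d$ cells.

(iii) Under (S), $E[Y_i\mid L(Y)=s]$ is nondecreasing in $s$. Hence $\psi_i(s)$ is nondecreasing and at least 1. The ratios $r_i=\psi_i^{(t+1)}/\psi_i^{(t)}$ are therefore at least 1, and
$$\prod_ir_i\ge1+\sum_i(r_i-1)\ge1+d(\lambda-1).$$
It follows that $(1+d(\lambda-1))^n\le\prod_i\psi_i^{(n)}\le\Lambda^d$. □

Theorems 1 and 3 can be applied stage by stage. Suppose that Equation (2.4) holds for each of the matrices $I_d,R(\gamma_1),\dots,R(\gamma_{K-1})$. Then, with probability tending to 1 as $M\to\infty$, the total number of steps is at most the sum of the $K$ bounds. These matrices do not depend on $\rho$. Hence, for a given problem, this conclusion holds for the original algorithm with every sufficiently small $\rho$, without (D) or (S).

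### 3.2. Gaussian copulas

Let $\Sigma$ have no negative entry. We define $g=g(\Sigma)$ as the largest integer for which there are indices $i_1,\dots,i_g$ and $j_1,\dots,j_g$ with
$$\sigma_{i_kj_k}>0\quad\text{for all }k,\qquad\sigma_{i_kj_{k'}}=0\quad\text{for }k'<k.\tag{3.3}$$
Join distinct $i$ and $j$ by an edge when $\sigma_{ij}>0$. Equation (3.3) says that the closed neighborhood of each $j_k$ contains a vertex outside those of its predecessors. Thus $g$ is the Grundy domination number of this graph (Brešar *et al.*, 2014).

If $\Sigma$ is block diagonal and all entries within the blocks are positive, then $g$ is the number of blocks. If $d\ge2$ and the graph is a path, then $g=d-1$.

**Theorem 4.** *Suppose that $\lambda>1$ and that the nominal copula is Gaussian with no negative correlation. There is a constant $C$, depending only on $\Sigma$ and $\lambda$, such that for every admissible loss and threshold,*
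$$\tau\le C\Big(1+\frac{\log\Lambda}{\log\lambda}\Big)^{g(\Sigma)}.$$

**Proof:** Normal variables with nonnegative correlations are associated (Pitt, 1982). Hence $\psi(s)\in[1,\Lambda]^d$ for $s\le\gamma$. Fix such an $s$, and let $\|\cdot\|_s$ denote the $L^2$ norm given $Y\in A_s$.

Put $V=\Sigma^{-1}Z$. Since $\operatorname{Cov}(V,Z)=I_d$, the variable $V_j$ is independent of $(Z_k)_{k\ne j}$. When these coordinates are fixed, $Z_j$ is an increasing function of $V_j$, so the indicator of $\{Y\in A_s\}$ is nondecreasing in $V_j$. Its conditional covariance with the nonincreasing function $(V_j^-)^2$ is therefore nonpositive. This gives
$$\|V_j^-\|_s^2\le E[(V_j^-)^2]\le(\Sigma^{-1})_{jj}.\tag{3.4}$$

Define $u_j=1+\|V_j^+\|_s$ and $m_i=\max\{u_j:\sigma_{ij}>0\}$. From $Z_i=\sum_j\sigma_{ij}V_j$ and $0\le\sigma_{ij}\le1$ we have
$$Z_i^+\le\sum_j\sigma_{ij}V_j^+,\qquad\sigma_{ij}V_j^+\le Z_i^++\sum_kV_k^-.$$
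The first inequality and Equation (2.2) give $\psi_i(s)\le2+d^2m_i^2$. The second, with Equations (2.2) and (3.4), gives $m_i\le C'(1+\sqrt{2\psi_i(s)})$ for a constant $C'=C'(\Sigma)$. Since $m_i\ge1$ and $\psi_i(s)\ge1$, there is $C_1=C_1(\Sigma)\ge1$ such that
$$C_1^{-1}m_i^2\le\psi_i(s)\le C_1m_i^2.\tag{3.5}$$

The numbers $m_1,\dots,m_d$ take at most $g$ distinct values. To see this, list the distinct values as $m_{i_1}>\dots>m_{i_r}$, and choose $j_k$ with $\sigma_{i_kj_k}>0$ and $u_{j_k}=m_{i_k}$. For $k'<k$ we have $u_{j_{k'}}>m_{i_k}$, which forces $\sigma_{i_kj_{k'}}=0$. Thus $r\le g$.

By Equation (3.5), the coordinates of $\psi(s)$ split into at most $g$ groups, within each of which all ratios are at most $C_1^2$. The same is true of $\psi^{(0)}$. We count the cells of such vectors. There are at most $g^d$ groupings. One cell index from each group can be chosen in at most $(1+\log_\lambda\Lambda)^g$ ways. Each remaining index then has at most $3+4\log_\lambda C_1$ possible values. By Theorem 3, $\tau$ is at most the number of these cells. □

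The numerical study of Park *et al.* (2024) uses positive exchangeable correlations. There $g=1$, so under Equation (2.4) every admissible loss has $\tau=O(\log\log(1/l))$, whether or not (S) holds.

### 3.3. A fixed sample size

For finite $M$, the weights in Equation (2.3) may be degenerate, and $\hat\psi^{(t)}$ may be far from $\psi(\hat s_t)$. However, $\hat\psi^{(t)}$ is always the mean of a probability measure on $A_{\hat s_t}$, which is all that Theorem 2 requires. In this subsection we condition on the earlier stages. Thus $R$ is the matrix actually used, and $\kappa$ may be chosen after it is known.

Suppose that $\lambda>1$. Fix $\rho'$ with $\rho<\rho'<e^{-d/(\kappa\mu)}$, and put
$$\lambda'=\frac{\kappa\mu\log(1/\rho')}{d}\in(1,\lambda),\qquad\delta_M=\exp\Big(-\frac{M(\rho'-\rho)^2}{2\rho'}\Big).$$
Let $p_t=Q_{\hat\psi^{(t-1)}}(A_{\hat s_t})$. Given the past, $p_t$ is distributed as the $(\lfloor\rho M\rfloor+1)$-th smallest of $M$ independent uniform variables. Hence $p_1,p_2,\dots$ are i.i.d., and the Chernoff bound gives
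$$\Pr\{p_t>\rho'\}=\Pr\{\operatorname{Bin}(M,\rho')\le\rho M\}\le\delta_M.\tag{3.6}$$

**Theorem 5.** *Suppose that $\lambda>1$, that $L>0$, and that for some $0<\alpha\le\beta$,*
$$L(\theta y)\ge\min\{\theta^\alpha,\theta^\beta\}L(y)\quad\text{for all }\theta>0\text{ and all }y.\tag{3.7}$$
*Let $x=\log(\gamma/L(\mathbf 1))>0$. For every copula with a density, the following hold.*

*(i) With $T=\lceil x/(\alpha\log\lambda')\rceil$, we have $\Pr\{\hat\tau>T\}\le T\delta_M$.*

*(ii) For $\epsilon>0$ there is $M_0$, depending only on $\epsilon,d,\rho,\kappa\mu$ and $\beta/\alpha$, such that for every $M\ge M_0$,*
$$E[\hat\tau]\le(1+\epsilon)\Big(1+\frac{x}{\alpha\log\lambda}\Big).$$
*In particular, the stage then ends almost surely.*

**Proof:** Put $\hat s_0=L(\mathbf 1)$. For $t\ge0$ and $\theta>0$, the vector $\theta\hat\psi^{(t)}$ is the mean of a probability measure on the upper set $\{L\ge\min\{\theta^\alpha,\theta^\beta\}\hat s_t\}$. By Theorem 2, this set has $Q_{\hat\psi^{(t)}}$-probability at least $e^{-\theta d/(\kappa\mu)}$.

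Let $\Theta_t=\kappa\mu\log(1/p_t)/d$. For $\theta=\Theta_{t+1}$, the last bound equals $p_{t+1}$. As the cdf of $L$ is continuous and strictly increasing on its range, we obtain
$$\hat s_{t+1}\ge\min\{\Theta_{t+1}^\alpha,\Theta_{t+1}^\beta\}\hat s_t.$$
Define the i.i.d. variables $\xi_t=\min\{\alpha\log\Theta_t,\beta\log\Theta_t,\alpha\log\lambda\}$. Then $\hat\tau\le\nu$, where $\nu=\inf\{t:\xi_1+\dots+\xi_t\ge x\}$.

If $p_t\le\rho'$, then $\xi_t\ge\alpha\log\lambda'$. So (i) follows from Equation (3.6).

As $M\to\infty$, $\Theta_1\to\lambda$ in probability. We have $\Theta_1\ge\kappa\mu(1-p_1)/d$, and
$$E[(1-p_1)^{-1}]=\frac{M}{M-\lfloor\rho M\rfloor-1}$$
is bounded for large $M$. Thus $\xi_1$ is uniformly integrable, and $E[\xi_1]/\alpha\to\log\lambda$. Choose $M_0$ so that $E[\xi_1]\ge\alpha\log\lambda/(1+\epsilon)$ for $M\ge M_0$. The law of $\xi_1/\alpha$ involves only $M,d,\rho,\kappa\mu$ and $\beta/\alpha$, so $M_0$ has the stated dependence. Wald's identity gives
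$$E[\min\{\nu,n\}]\,E[\xi_1]\le x+\alpha\log\lambda.$$
Letting $n\to\infty$ proves (ii). □

A positively weighted sum of Weibull variables with shape parameters $a_i$ has the form $\sum_ic_iy_i^{1/a_i}$. It satisfies Equation (3.7) with $\alpha=1/\max_ia_i$ and $\beta=1/\min_ia_i$. For the loss simulated by Park *et al.* (2024), these are $2/5$ and $2/3$.

Without a growth condition, we obtain a finite sample bound after one change in the update.

**Theorem 6.** *Suppose that $\lambda>1$, and that each $\hat\psi_i^{(t)}$ in Equation (2.3) is replaced by its maximum with 1. Let $B\ge1$ be such that $L(y)>\gamma$ whenever $\max_iy_i>B$; such a $B$ exists under (D). Put $T=1+\lfloor(1+\log B/\log\lambda')^d\rfloor$. Then, for every copula with a density,*
$$\Pr\{\hat\tau>kT\}\le(T\delta_M)^k,\qquad k=1,2,\dots.$$

**Proof:** Equation (3.6) is not affected by the change. Suppose that $\hat\tau>T$ and $p_1,\dots,p_T\le\rho'$. For $t\ge1$, the vector $\hat\psi^{(t)}$ dominates the mean of a probability measure on $A_{\hat s_t}$. Theorem 2 gives $Q_{\hat\psi^{(t)}}(A_{\hat s_t})>\rho'\ge p_{t+1}$ for $1\le t<T$. Hence $\hat s_1<\dots<\hat s_T$.

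The derivation of Equation (3.2) now applies with $\rho'$ and $\lambda'$ in place of $\rho$ and $\lambda$. It shows that $\hat\psi^{(0)},\dots,\hat\psi^{(T-1)}$ have distinct cells in base $\lambda'$. Moreover, for $t<T$ the set $A_{\hat s_{t+1}}$ contains $\{y_i>B\}$, so
$$\rho'\ge p_{t+1}\ge\exp\big(-B/(\kappa\hat\psi_i^{(t)})\big).$$
As $\kappa\log(1/\rho')>1$, this gives $\hat\psi_i^{(t)}\le B$. But $[1,B]^d$ meets fewer than $T$ cells, a contradiction.

Therefore $\Pr\{\hat\tau>T\}\le T\delta_M$. The argument is valid for any initial vector that is at least $\mathbf 1$, and the Markov property gives the claim for all $k$. □

For fixed parameters and large $B$, a sample size of order $\log\log B$ makes $T\delta_M\le1/2$. The modified stage then ends almost surely, with $E[\hat\tau]\le2T$.

## 4. Worst-case examples

### 4.1. The condition on the quantile parameter

The following example adapts the exponential example of Homem-de-Mello and Rubinstein (2002) to the assumptions of Park *et al.* (2024).

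**Theorem 7.** *Let $\kappa=1$, $R=I_d$ and $\rho>e^{-d}$, and let the $Y_i$ be independent. There are an admissible loss satisfying (D) and (S) and a threshold $\gamma$ such that $\lim_{M\to\infty}\Pr\{\hat\tau>t\}=1$ for every $t$.*

**Proof:** Let $L(y)=\min_iy_i+\epsilon\sum_iy_i$. This loss is admissible and satisfies (D). Write $Y=m\mathbf 1+D$, where $m=\min_iY_i$ is exponential with rate $d$. The vector $D$ is independent of $m$. It has a zero at a uniformly distributed position and independent unit exponential entries elsewhere. With $|D|=\sum_iD_i$, we have $L(Y)=(1+\epsilon d)m+\epsilon|D|$.

The loss is independent of the position of the zero. Given that position, $Y_i$ is a nondecreasing function of the $d$ independent exponential summands of $L(Y)$. By Efron (1965), independent variables with log-concave densities are, given their sum, jointly stochastically nondecreasing in that sum. Hence (S) holds.

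Let $s>0$. Given $D$, the event $\{Y\in A_s\}$ is $\{m>u\}$, where $u=(s-\epsilon|D|)^+/(1+\epsilon d)\le s$. So the conditional mean of $m$ on this event is at most $s+1/d$. The probability $e^{-du}$ lies between its value at $D=0$ and $e^{d\epsilon|D|}$ times that value. Thus, for small $\epsilon$ and all $s>0$,
$$\psi_i(s)\le s+1/d+E[D_ie^{d\epsilon|D|}]\le s+2.$$

Let $q$ be the $(1-\rho)$ quantile of $L(Y)$. It tends to $\log(1/\rho)/d<1$ as $\epsilon\to0$, so we may assume $q<1$. By symmetry and homogeneity, $s_1=q$ and $s_{t+1}=q\psi_1(s_t)\le q(s_t+2)$. All levels are therefore below $\gamma=2q/(1-q)$, and Theorem 1(i) applies. □

Thus Theorem 5 of Park *et al.* (2024) needs a condition on $\rho$. Its proof checks that the levels increase, but they may increase to a finite limit.

In the rest of this section we assume $\lambda>1$ and put $a=\kappa\log(d/\rho)>1$. The union bound gives $Q_\psi\{y\le a\psi\}\ge1-\rho$ for every $R$. Therefore
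$$s_{t+1}\le L(a\psi^{(t)}),\qquad 0\le t<\tau.\tag{4.1}$$
From now on, $l$ denotes a prescribed lower bound for the tail probability.

### 4.2. A negative correlation

Under a negative correlation, a large value of $Y_1$ drives the scale parameter of $Y_2$ exponentially close to zero. If the loss then begins to depend on $Y_2$, this parameter recovers only by a bounded factor in each step.

**Theorem 8.** *Suppose that $\lambda>1$ and that the nominal copula is Gaussian with a negative correlation. There is $c_0>0$ such that, for every sufficiently small $l$, some admissible loss satisfying (D) and some $\gamma$ have $\Pr\{L(Y)>\gamma\}\ge l$ and*
$$s_t<\gamma\quad\text{for all }t\le c_0\log(1/l).$$

**Proof:** We may assume $\sigma_{12}=-\eta$ with $0<\eta<1$. Let
$$h=(1-\eta)\log(1/l)-2,\qquad L_0(y)=\min\{y_1,h+y_2\},\qquad\gamma=h+\log2.$$
Although $L_0$ is not strictly increasing, its cdf under each $Q_\psi$ is continuous and strictly increasing on $(0,\infty)$. Hence Equations (2.1), (2.5) and (4.1) apply to it. We first study the recursion for $L_0$.

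For $0<s\le\gamma$, we have $A_s\supset\{y_1>s,\ y_2>\log2\}$. Equation (3.1), applied to $(Y_1,Y_2)$, gives $l(s)\ge\exp(-(s+\log2)/(1-\eta))$. Thus $l(\gamma)\ge l$, and $\psi_1(s)\le2(s+1)/(1-\eta)$ by Equation (2.1). Put $c=(1-\eta)/(4a)$. For large $h$, Equation (4.1) shows that
$$s_1\le h,\qquad\text{and}\qquad s_t<ch\ \text{ implies }\ s_{t+1}\le h.\tag{4.2}$$

Let $z=H^{-1}(ch)$ and $x_0=H(-\eta z/8)$. For large $h$ we have $z>0$ and $z^2\ge ch-2$, so
$$x_0\le2\Phi(-\eta z/8)\le\exp\big(-\eta^2(ch-2)/128\big).\tag{4.3}$$
We claim that
$$\psi_2(s)\le2\max\{s-h,x_0\},\qquad ch\le s\le\gamma.\tag{4.4}$$
Write the maximum as $H(-\xi)$, where $0\le\xi\le\eta z/8$. On $A_s$ we have $Z_1>z$. Condition on a value of $Z_1$ with $H(Z_1)>s$. The remaining constraint is $Y_2>s-h$, and replacing it by $Z_2>-\xi$ can only increase the conditional mean of $Y_2$.

Given $Z_1$, the law of $Z_2$ is $N(-\eta Z_1,1-\eta^2)$. Its hazard rate on $[-\xi,\infty)$ is at least $\eta z-\xi\ge r$, where $r=7\eta z/8$. The overshoot $O$ of $Z_2$ above $-\xi$ is therefore stochastically smaller than an exponential variable with rate $r$. By Equation (2.2), the derivative of $\log H$ on $[-\xi,\infty)$ is at most $2(1+\xi)$, which is at most $r/2$ for large $h$. Hence
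$$E[H(-\xi+O)]\le H(-\xi)E[e^{rO/2}]\le2H(-\xi).$$
This proves Equation (4.4).

Put $x_t=\max\{s_t-h,x_0\}$. Equations (4.1), (4.2) and (4.4) give $x_1=x_0$ and $x_{t+1}\le2ax_t$ as long as $s_t\le\gamma$. By Equation (4.3), there is $c_0>0$ such that $s_t<\gamma$ for all $t\le c_0\log(1/l)$.

Finally, let $L_\epsilon=L_0+\epsilon\sum_iy_i$. This loss is admissible, satisfies (D), and has tail probability at least $l$. For each $t$ in the above finite range, its level and parameter converge to those of $L_0$ as $\epsilon\to0$, by induction on $t$. Indeed, convergence of the parameter gives weak convergence of the law of the loss, and hence convergence of the next quantile. Dominated convergence then applies to the next conditional mean, because the level sets of $L_0$ are null. A sufficiently small $\epsilon$ therefore preserves the inequalities $s_t<\gamma$. □

### 4.3. Nonnegative correlations

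To match Theorem 4, we lay out a long sequence of points and build a loss whose level sets lead the recursion through them. The points are arranged so that no step can skip ahead.

**Theorem 9.** *Suppose that $\lambda>1$ and that the nominal copula is Gaussian with no negative correlation. Let $g=g(\Sigma)$. There is $c_0>0$ such that, for every sufficiently small $l$, some admissible loss satisfying (D) and some $\gamma$ have $\Pr\{L(Y)>\gamma\}\ge l$ and*
$$s_t<\gamma\quad\text{for all }t\le c_0(\log\log(1/l))^g.$$

**Proof:** If $g=1$, take $L(y)=\sum_iy_i$ and $\gamma=\log(1/l)$. Then $l(s)\ge e^{-s}$ and $\psi_i(s)\le1+s$ for $s\ge0$. Equation (4.1) gives $1+s_t\le(1+ad)^t$, which proves the claim.

Let $g\ge2$, and fix indices as in Equation (3.3). We regard $L$ and $A_s$ as defined in the coordinates $z_i=H^{-1}(y_i)$.

*Step 1: constants.* Let $\langle z,z'\rangle=z^T\Sigma^{-1}z'$, with norm $\|\cdot\|$, and let $\sigma^j$ be the $j$-th column of $\Sigma$. Then $\|\sigma^j\|=1$ and $\langle z,\sigma^j\rangle=z_j$, so $|z_j|\le\|z\|$. If $v$ is a nonnegative combination of the columns and $z\ge v$, then $\langle v,z-v\rangle\ge0$. Hence
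$$\|z\|^2\ge\|v\|^2+\|z-v\|^2.\tag{4.5}$$

Integrating the normal density over $v+[1,2]^d$, and using the chi distribution of $\|Z\|$, we find positive constants $c_1,c_2,c_3$ with
$$\Pr\{Z\ge v+\mathbf 1\}\ge c_2e^{-(\|v\|+c_1)^2/2},\qquad E[\|Z\|^2;\|Z\|>x]\le c_3e^{-(x-1)^2/2}\tag{4.6}$$
for all $v$ and all $x\ge1$. Choose $c\ge c_1+1$ with $c_3e^{-((c-1)^2-c_1^2)/2}\le c_2$. Then, for all $v$,
$$E[\|Z\|^2;\|Z\|>\|v\|+c]\le\Pr\{Z\ge v+\mathbf 1\}.\tag{4.7}$$

Let $\sigma_*$ be the smallest positive entry of $\Sigma$. Put $\chi=\sqrt{2a}$ and $b=d+1+9\chi/\sigma_*$. For a large integer $n$, define
$$w=b^{3ng},\qquad w_k=wb^{2n(g-k)}\quad(1\le k\le g),\qquad J_m=w_1b^m\quad(1\le m\le2n).$$
We also put $J_0=0$ and $J=J_{2n}=b^{5ng}$. Note that $J/w^2\to0$ as $n\to\infty$.

*Step 2: a list of exponents.* There are vectors $e^1,\dots,e^P$ in $\{0,\dots,2n-1\}^{g-1}$, with $P\ge n^{g-1}$ and $e^1=0$, such that
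$$e^q\not\le e^{p-1}\vee e^p,\qquad1\le p<q\le P.\tag{4.8}$$
Here $e^0=0$, and $\vee$ is the componentwise maximum.

With one coordinate, take $0,1,\dots,2n-1$. To add a coordinate to a given list, concatenate the lists
$$(2h,e^1),\dots,(2h,e^P),(2h+1,0),\qquad h=0,\dots,n-1.$$
The maximum of $(2h,e^p)$ and its predecessor is $(2h,e^{p-1}\vee e^p)$. A later term either has a larger first entry or is $(2h,e^q)$ with $q>p$. The maximum of $(2h+1,0)$ and its predecessor has first entry $2h+1$, and all later terms have a larger one. So Equation (4.8) is preserved, and the length is multiplied by at least $n$. The terms are distinct, so $P\le(2n)^{g-1}$.

Index the entries of such a vector $e$ by $k=2,\dots,g$, and put
$$o(e)=\sum_{k=2}^gw_k(b^{e_k}-1)\sigma^{j_k}.$$
For $k'>k$ we have $w_{k'}b^{e_{k'}}\le w_k/b\le w_k/d$. With Equation (3.3), this gives
$$\|o(e)\|\le w_1,\qquad\sigma_*w_k(b^{e_k}-1)\le o_{i_k}(e)\le w_kb^{e_k}\quad(2\le k\le g).\tag{4.9}$$

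*Step 3: the loss.* We call $(J_{m-1},J_m]$ the $m$-th *phase*. An even phase forms one *block*. An odd phase is cut into $P$ blocks, open on the left, of which the last $P-1$ have length $3c$. For large $n$, the first block of phase $m$ contains $(J_{m-1},J_m/2]$, and every block has length at least $3c$. There are $N=n(P+1)$ blocks. Let $\zeta_1<\dots<\zeta_N$ be their right endpoints, and put $\gamma=\zeta_{N-1}$.

We define points $v(r)$ with $\|v(r)\|=r$ for $0\le r\le J$. Let $v(0)=0$. In an even phase, let $v(r)=r\sigma^{i_2}$. In the $p$-th block of an odd phase, let
$$v(r)=x\sigma^{j_1}+o(e^p),$$
where $x\ge0$ is chosen to make the norm equal to $r$. If $p=1$, then $x=r$. If $p>1$, then $r>J_1/2\ge2w_1$, so $x$ exists by continuity and $x\ge r-w_1\ge r/2$. Equation (3.3) now gives
$$\begin{aligned}&v_{j_1}(r)\ge r/2,\quad v_{i_k}(r)=o_{i_k}(e^p)\ \ (k\ge2)&&\text{in an odd phase},\\&v_{i_2}(r)=r,\quad v_{j_1}(r)=0&&\text{in an even phase}.\end{aligned}\tag{4.10}$$

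The loss is
$$L(z)=\Big(\sup_{0\le r\le J}\min\big\{r,\ J\min_i(z_i-v_i(r))\big\}\Big)^++\frac{\sum_iH(z_i)}{d\,H(2\chi J)}.$$
The first term is nondecreasing and Lipschitz. The second is a positive multiple of $\sum_iy_i$. Thus $L$ is positive and admissible, and it satisfies (D). Two properties follow directly from the definition.

(a) If $z\ge v(r)+\mathbf 1$, then $L(z)>r$.

(b) If $z\le2\chi J\mathbf 1$, $u\ge0$ and $L(z)>u+1$, then $z\ge v(r)$ for some $r>u$.

*Step 4: the conditional means.* For $0\le s\le\gamma$, let $I_s=[s-c,s+c]\cap(0,J]$. Let $\bar v(s)\ge0$ be the componentwise supremum of $v(r)$ over $r\in I_s$.

Take $z\in A_s$ with $\|z\|\le s+c$. If $s\ge1$, then (b) gives $r>s-1$ with $z\ge v(r)$. By Equation (4.5), $r\in I_s$ and
$$\|z-v(r)\|^2\le(s+c)^2-(s-1)^2\le(c+1)(2J+c)\le w^2/4$$
for large $n$. If $s<1$, then $\|z\|\le1+c\le w/2$. In both cases, $z\le\bar v(s)+(w/2)\mathbf 1$.

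By (a) and Equation (4.7), the region $\|z\|>s+c$ contributes at most 1 to $E[(Z_i^+)^2\mid Z\in A_s]$. Equation (2.2) therefore gives
$$\psi_i(s)\le3+(\bar v_i(s)+w/2)^2\le(\bar v_i(s)+w)^2.$$
Put $s_0=0$. The vector $\psi^{(0)}=\mathbf 1$ satisfies the same bound with $s=s_0$. Define $z^*(s)=\chi(\bar v(s)+w\mathbf 1)$, and note that $z^*(s)\le2\chi J\mathbf 1$. Equations (2.2) and (4.1) show that, as long as $s_t\le\gamma$,
$$s_{t+1}\le L(z^*(s_t)).\tag{4.11}$$

*Step 5: no block is skipped.* We claim that $v(r)\not\le z^*(s)$ whenever the block of $r$ comes after all blocks that meet $I_s$.

The interval $I_s$ meets one block or two consecutive blocks. Let $m$ be the first phase that it meets. There is nothing to prove if $m=2n$, so let $m<2n$. Every coordinate of $z^*(s)$ is at most $\chi(J_m+2c+w)\le2\chi J_m$. If $r$ lies beyond the first block of phase $m+1$, then $r>J_{m+1}/2$. By Equation (4.10), some coordinate of $v(r)$ then exceeds $bJ_m/4>2\chi J_m$.

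This proves the claim if $I_s$ meets two phases. If $I_s$ lies within phase $m$, three cases remain.

1. Let $m$ be odd and let $r$ be in phase $m+1$. Then $v_{i_2}(r)>J_m\ge bw_1>2\chi w_1\ge z_{i_2}^*(s)$.

2. Let $m$ be even and let $r$ be in phase $m+1$. Then $v_{j_1}(r)>J_m/2>\chi w=z_{j_1}^*(s)$.

3. Let $m$ be odd and let $r$ be in the $q$-th block of phase $m$. Let the $p$-th block of this phase be the last one that meets $I_s$, so that $p<q$. Put $\bar e=e^{p-1}\vee e^p$. By Equation (4.8), $e_k^q\ge\bar e_k+1$ for some $k$. Equations (4.9) and (4.10) give
$$v_{i_k}(r)\ge\sigma_*(b-1)w_kb^{\bar e_k}>2\chi w_kb^{\bar e_k}\ge z_{i_k}^*(s).$$

This proves the claim.

*Step 6: counting the steps.* We show by induction that $s_t+c<\zeta_{t+1}$ for $0\le t\le N-2$. This is clear for $t=0$. Suppose that it holds for some $t<N-2$. Then $s_t<\gamma$, and by Step 5 no $r>\zeta_{t+1}$ satisfies $v(r)\le z^*(s_t)$. Property (b) and Equation (4.11) give $s_{t+1}\le\zeta_{t+1}+1$. Since $c\ge1$ and each block has length at least $3c$, we get $s_{t+1}+c<\zeta_{t+2}$.

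Thus $s_t<\gamma$ for all $t\le N-2$, and $N-2\ge n^g$. By (a) and Equation (4.6), for large $n$,
$$\Pr\{L>\gamma\}\ge c_2e^{-(J+c_1)^2/2}\ge\exp(-b^{10ng}).$$
Taking $n=\lfloor\log\log(1/l)/(10g\log b)\rfloor$ completes the proof. □

### 4.4. The exact order

Fix the nominal copula and the parameters $\rho$, $\kappa$ and $R$. Let $\tau^*(l)$ be the supremum of $\tau$ over all admissible losses $L$ and thresholds $\gamma$ with $\Pr\{L(Y)>\gamma\}\ge l$.

**Theorem 10.** *Suppose that $\lambda>1$ and that the nominal copula is Gaussian with a positive definite correlation matrix $\Sigma$. Then, as $l\to0$,*
$$\tau^*(l)=\begin{cases}\Theta\big(\log(1/l)\big),&\text{if }\Sigma\text{ has a negative entry},\\[2pt]\Theta\big((\log\log(1/l))^{g(\Sigma)}\big),&\text{otherwise}.\end{cases}$$
*The implied constants depend only on $\Sigma,\rho,\kappa$ and $\mu$. The same orders hold if the losses are required to satisfy (D). They also hold if $\tau$ is replaced by the least $t$ such that $\lim_{M\to\infty}\Pr\{\hat\tau>t\}=0$.*

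**Proof:** The upper bounds are Theorems 3(i) and 4, and the lower bounds are Theorems 8 and 9. The last assertion follows from these and Theorem 1. □

## 5. Conclusion

We have bounded the number of steps in a stage of the scheme of Park *et al.* (2024). Under Equation (2.4), the large sample recursion reaches the threshold for every continuous, strictly increasing loss and every copula with a density. In the first stage of the original scheme the condition is $\rho<e^{-d}$, and no value $\rho>e^{-d}$ works for all losses. For a nonsingular Gaussian copula, the worst-case order is determined by the signs of the correlations alone. The losses that attain it depend on $l$, and a particular loss may need far fewer steps, as Theorems 3(iii) and 5 show.

Some questions remain. We have not treated the boundary case $\lambda=1$, and we do not claim that Equation (2.4) is the weakest possible condition when $R\ne I_d$. Our fixed sample size bounds require either power growth of the loss or a truncated update, and we do not know whether the exponent $g(\Sigma)$ can be attained with a sample size that grows slowly with $1/l$. It would also be of interest to find the worst-case order for Student and Archimedean copulas.
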